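# Waiting Times under Random Admissible-Set Scheduling: Circle, Segment and Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long users wait under random admissible-set scheduling as the load $1-\epsilon$ tends to one. Single-packet users arrive as a uniform Poisson process, and simultaneously active users must be at distance at least one. On a circle of fixed length $L>2$, the backlog is of order $1/\epsilon$ and has an explicit Gamma limit. On a segment of the same length, a typical user, located at $x$, waits $\exp((\min\{x,1,L-x\}+o(1))/\epsilon)$ slots with high probability. On a two-dimensional torus whose side is much larger than $1/\epsilon$, the geometric mean of the waiting time is $\exp((2+o(1))/\epsilon)$. In the last two cases a static schedule achieves polynomial waiting times. The exponential laws follow from an entropy comparison with a hard-core gas.

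## 1 Introduction

This paper concerns the delay in a wireless network whose users appear at random points of a continuous space. In every slot, a set of non-interfering users is drawn uniformly from all such sets and served. Bouman, Borst and van Leeuwaarden [1] introduced this rule and proved that it is stable whenever a region-based rule is. Their worked example is a circle, on which simulation shows an evenly spread backlog.

We ask whether this behavior survives when the circle is cut open. It does not. For uniform Poisson arrivals under the protocol model, at load $1-\epsilon$, the backlog grows like $1/\epsilon$ on a fixed circle and like $e^{(1+o(1))/\epsilon}$ on a fixed segment, both of length $L>2$. The cause is not confined to boundaries, since large planar tori also have exponential waiting times. We identify the exponent in both cases.

The analysis in [1] bounds logarithmic moments of the backlog, but does not determine its growth rate. Delay has been studied more closely for CSMA on *finite interference graphs*. The lower bounds in [2] are exponential in $1/\epsilon$ when a node's activity factor is logarithmic in its backlog, but only of order $1/\epsilon$ when it is linear. Slow mixing of the schedule is another known cause of delay [2, 3]. Neither mechanism is present here: weights are linear in the backlog, and the schedule is resampled exactly in every slot.

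The closest precursors of our exponents concern *static* hard-core models. Percus [4] found the activity that produces a prescribed density of hard rods. Van de Ven et al. [5] found the activation rates that equalize throughputs in a saturated linear network, and we use the resulting schedule as a reference law. Our planar constant is the one predicted by the free-volume calculation of Salsburg and Wood [6]. Mean-field limits for dense continuum networks are studied in [7].

The methodological difficulty is that we take no mean-field limit. The activity is the random, atomic backlog itself, and it may be sparse in places. We combine a level-crossing identity with the entropy duality familiar from CSMA [8], and control sparse regions by a switching argument. For the circle we use state-space collapse and test functions, in the spirit of [9].

Section 2 describes the model, and Section 3 states and discusses the results. Section 4 contains the proofs and Section 5 some open questions. Appendix A lists the cited results, and Appendix B proves two technical lemmas.

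## 2 Model description

The space $H$ is a segment $[0,L]$, a circle of length $L$, or a flat square torus of side $L$. A finite subset of $H$ is *admissible* if its points are at mutual distance at least one. In each slot, particles arrive as an independent Poisson process of constant intensity $\lambda$.

**Random admissible-set scheduling.** Let $Y$ be the configuration just before service, and $Y(I)$ its number of particles in $I$. Let $Z=Z(Y)$ count the admissible subsets of $Y$, including the empty set. One of them, $R$, is chosen uniformly and removed, and then the next arrivals are added. All expectations refer to the stationary regime. Its existence for small $\epsilon$ is checked in each proof.

**Waiting times.** The *age* of a particle is the number of service epochs at which it has been present, including the current one. Its waiting time is its age at removal. We write $\xi$ and $W$ for the location and waiting time of a typical particle. By stationarity, this pair can be sampled from either the arrivals or the departures.

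**Guaranteed sets.** The proofs partition $H$ into $K$ congruent cells of side $\delta$ and diameter less than one. Each cell has arrival rate $a=\lambda|H|/K$. Let $X_k$ be the number of particles of $Y$ in cell $k$, and $\sigma$ the set of cells that meet $R$. As in [1], a set of cells is *guaranteed* if every choice of one point per cell is admissible.

## 3 Main results

All limits are taken as $\epsilon\downarrow0$. An open unit interval is served at most once per slot, so the critical intensity on the segment is $1$.

**Theorem 3.1 (segment).** *Fix $L>2$, let $H=[0,L]$ and $\lambda=1-\epsilon$, and put $\phi(x)=\min\{x,1,L-x\}$. Then, in probability,*
$$\epsilon\log W-\phi(\xi)\to0\qquad\text{and}\qquad \epsilon\log(1+Y(I))\to\sup_I\phi$$
*for every interval $I\subseteq H$ of positive length.*

Thus uniform arrivals produce a backlog whose logarithm has the shape of a trapezoid. In the next result the load is again measured against the capacity of the space in question.

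**Theorem 3.2 (circle).** *Fix $L>2$, let $H$ be the circle of length $L$, and let $\mu=\lceil L\rceil-1$ and $\lambda L=\mu(1-\epsilon)$. Then $\epsilon|Y|$ converges in distribution to the Gamma law with rate $2$ and shape*
$$\alpha=1+\frac{2L(L-\mu+1)^{\mu-2}}{(L-\mu)^{\mu-1}}.$$
*Moreover, $\epsilon\,\mathbb EW\to\alpha/(2\mu)$, and $Y(I)/|Y|\to|I|/L$ in probability for every arc $I$.*

For the circle simulated in [1], $L=1/0.49$ and $\alpha=101$.

In the plane, the largest density of an admissible set is $\lambda_*=2/\sqrt3$.

**Theorem 3.3 (plane).** *Let $H$ be the torus of side $L=L(\epsilon)$, where $\epsilon L\to\infty$, and let $\lambda=(1-\epsilon)\lambda_*$. Then*
$$\epsilon\,\mathbb E\log W\to2 .$$
*In particular, $\mathbb EW\ge e^{(2-o(1))/\epsilon}$.*

These results can be understood informally as follows. On a fixed circle, a schedule of $\mu$ particles has room to spare, and a random choice finds one easily. On the segment and in the plane, the served particles must be packed with gaps of order $\epsilon$. Adding one particle then reduces the room of about $1/\epsilon$ others by a constant factor. A uniform choice accepts this loss only if there are exponentially many candidates for the added particle.

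**Example 3.4.** The exponential growth is due to the scheduling rule. Take cells of side $\delta\sim\epsilon/20$. In every slot, serve the cells hit by a uniformly shifted lattice of spacing $1+\epsilon/4$. On the torus, use a triangular lattice cut to a square of side $L-2$ before shifting. These cells form a guaranteed set. Each cell is then a single queue whose service probability exceeds $a$ by order $\epsilon a$. Its mean waiting time is $O(1/(\epsilon a))$, which is $O(\epsilon^{-2})$ on the segment and $O(\epsilon^{-3})$ on the torus.

## 4 Proofs

We write $\mathsf H$ for Shannon entropy and put
$$\psi(t)=t-1-\log t,\qquad \Upsilon=a\sum_k\mathbb E\frac1{1+X_k}.$$
The quantity $\Upsilon$ measures how much of the space is sparsely populated.

### 4.1 General estimates

**Lemma 4.1.** *For every Borel set $I$ we have $\mathbb E|R\cap I|=\lambda|I|$. For every cell $k$,*
$$\mathbb E[\log X_k;\,k\in\sigma]\le a\,\mathbb E\log(1+X_k),\qquad \mathbb E[1/X_k;\,k\in\sigma]\ge a\,\mathbb E\frac1{1+X_k}.$$

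*Proof.* Let $U$ be the cell count after service and $A$ the number of subsequent arrivals in the cell. Since $U+A$ has the law of $X_k$,
$$\mathbb P(k\in\sigma,X_k=j)=\mathbb P(X_k\ge j)-\mathbb P(U\ge j)=\mathbb P(U<j\le U+A).$$
Hence $\mathbb E[g(X_k);k\in\sigma]=\mathbb E\sum_{i=1}^Ag(U+i)$ for $g\ge0$. For increasing $g$ this is at most $\mathbb E[Ag(U+A)]=a\,\mathbb Eg(X_k+1)$, and for decreasing $g$ it is at least this. The case $g=1$, applied to arbitrary sets of diameter less than one, gives the first claim. ∎

**Lemma 4.2.** *Let $\mathcal G$ be a family of guaranteed sets and $\kappa>0$. Put $\tilde X_k=\kappa+X_k$ and $\tilde Z=\sum_{S\in\mathcal G}\prod_{k\in S}\tilde X_k$. Then*
$$\tilde Z\le(1+\kappa)^KZ,\tag{1}$$
$$\mathbb E\log Z\le\mathsf H(\sigma)+a\sum_k\mathbb E\log(1+X_k).\tag{2}$$
*If $\kappa\le e^{-2}$, then also*
$$a\sum_k\mathbb E\log(1+X_k)\le a\sum_k\mathbb E\log\tilde X_k+\Upsilon\log(1/\kappa).\tag{3}$$

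*Proof.* Expand the products in $\tilde Z$. Each monomial $\prod_{k\in S'}X_k$ has $S'$ guaranteed and coefficient at most $(1+\kappa)^K$. This gives (1).

Next, $\mathbb E\log Z=\mathsf H(R\mid Y)$. Given $Y$ and $\sigma$, there are at most $\prod_{k\in\sigma}X_k$ choices for $R$. So (2) follows from Lemma 4.1.

Finally, $\log\frac{1+j}{\kappa+j}\le\frac{\log(1/\kappa)}{1+j}$ for all integers $j\ge0$, which gives (3). ∎

**Lemma 4.3.** *Assign a set $\Gamma(r)\subseteq H$ to each admissible $r$. Let $\nu(r)$ be the number of cells containing a point of $\Gamma(r)$ that can be added to $r$ while keeping it admissible. Then*
$$\Upsilon\le\mathbb E\,\nu(R)+\mathbb E\,\#\{x\in R:x\notin\Gamma(R\setminus\{x\})\}.$$

*Proof.* Let $X(x)$ be the count in the cell of $x$. By Lemma 4.1, $\Upsilon\le\mathbb E\sum_{x\in R}1/X(x)$. Bound the terms with $x\notin\Gamma(R\setminus\{x\})$ by one.

Given $Y$, the admissible subsets $r$ and $r\setminus\{x\}$ are equally likely. The other terms therefore have the same expected sum as $\sum1/X(x)$, taken over those $x\in Y\cap\Gamma(R)$ that can be added to $R$. Each cell contributes at most one to this sum. ∎

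**Lemma 4.4.** *For a Borel set $I$ and an integer $T\ge1$,*
$$\lambda|H|T\;\mathbb P(\xi\in I,W\ge T)\le\mathbb E\min\{Y(I),\lambda|I|T\}+\sqrt{\lambda|I|T}.$$

*Proof.* The left side is the expected number of particles that arrived in $I$ in the last $T$ slots and have waiting time at least $T$. All of them are still present. Their number is also bounded by a Poisson variable with mean $\lambda|I|T$. ∎

### 4.2 The segment

Take $K=\lceil\epsilon^{-3/2}\rceil$, $\kappa=\epsilon^2$ and $w=\lfloor1/\delta\rfloor+2$. Let $\mathcal G$ consist of the sets of cells whose indices differ by at least $w$. These sets are guaranteed, while indices in $\sigma$ differ by at least $w-3$. Put $v=1-wa=\epsilon+O(\delta)$. A random residue class modulo $w$ contains each cell with probability $1/w>a$, so the system is stable by Fact A.1.

*Step 1: few cells are sparse.* Put $\eta=\epsilon^{3/4}$, and let $\Gamma(r)$ be the set of points within distance $1+\eta$ of $r$. By Lemma 4.1, each open unit interval in $H$ misses $R$ with probability exactly $\epsilon$.

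If a point can be added to $R$, then $R$ misses $(L-1,L)$ or one of the intervals $(j,j+1)\subset H$ with $j$ an integer. This has probability $O(\epsilon)$. Since always $\nu(R)=O(\eta/\delta)$, we get $\mathbb E\nu(R)=O(\epsilon^{1/4})$.

Suppose that some $x\in R$ has no other point of $R$ within distance $1+\eta$. Since $L>2$, the set of $s\in[0,L-1]$ with $R\cap(s,s+1)=\emptyset$ then has measure at least $\eta$. Its expected measure is $(L-1)\epsilon$, so this event has probability $O(\epsilon/\eta)$. As $|R|\le L+1$, Lemma 4.3 gives $\Upsilon=O(\epsilon^{1/4})$.

*Step 2: a reference schedule.* Construct $\tau\in\mathcal G$ from left to right. Call cell $k$ *free* if none of the preceding $w-1$ cells has been chosen. Choose a free cell with probability $b_k=a/u_k$, where $u_k=1-a\min\{k-1,w-1\}$. By induction, cell $k$ is free with probability $u_k$ and chosen with probability $a$. The entropy of $\tau$ is therefore
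$$\begin{aligned}h_w&=\sum_k\big[u_k\log u_k-(u_k-a)\log(u_k-a)-a\log a\big]\\&=-Ka\log a-v\log v+(K-w)\int_v^{v+a}(1+\log s)\,ds\\&=-Ka\log a+(K-w)a(1+\log\epsilon)+o(1).\end{aligned}$$
Now expand $\mathsf H(\sigma)$ by the chain rule. In the $k$-th term, condition only on whether the preceding $w-4$ cells are unserved. This gives $\mathsf H(\sigma)\le h_{w-3}=h_w+o(1)$.

Given $Y$, let $\tilde G$ be the law on $\mathcal G$ with weights $\prod_{k\in S}\tilde X_k/\tilde Z$. The relative entropy of the law of $\tau$ with respect to $\tilde G$ is
$$\mathcal D=\log\tilde Z-h_w-a\sum_k\log\tilde X_k\ge0.$$
By (2), (3) and Step 1,
$$\mathbb E\mathcal D+\mathbb E[\log Z+K\kappa-\log\tilde Z]\le h_{w-3}-h_w+K\kappa+\Upsilon\log(1/\kappa)\to0.\tag{4}$$
The second term on the left is nonnegative by (1), so both terms tend to zero.

*Step 3: partial partition functions.* Let $\tilde Z_k$ be the part of $\tilde Z$ that uses only cells $k,\dots,K$, with $\tilde Z_{K+1}=1$. Put
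$$g_k=\log(\tilde Z_k/\tilde Z_{k+1}),\qquad t_k=(u_k-a)g_k/a.$$
Under $\tilde G$, given the earlier choices, a free cell $k$ is chosen with probability $1-e^{-g_k}$. The chain rule gives
$$\mathcal D=\sum_k\Big[a\log\frac{b_k}{1-e^{-g_k}}+(u_k-a)\big(g_k+\log(1-b_k)\big)\Big]\ge a\sum_k\big[\psi(t_k)+\log(1-b_k)\big].$$
Here we used $1-e^{-g}\le g$ and $(1-b)\log(1-b)\ge-b$.

We have $b_k\le a/v\to0$ and $Ka\le L$. Also, $|t-1|\le\gamma+C_\gamma\psi(t)$ for every $\gamma>0$. Hence (4) implies $a\sum_k\mathbb E|t_k-1|\to0$.

Now $\log\tilde Z_k=\sum_{j\ge k}at_j/(u_j-a)$. The denominators equal $v$ for $j\ge w$. They exceed $v$ for $j<w$, and $\sum_{j<w}a/(u_j-a)\le\log(1/v)$. Therefore, in probability and uniformly in $k$,
$$\epsilon\log\tilde Z_k-\min\{L-k\delta,L-1\}\to0.\tag{5}$$

Let $Z^-(x)=Z(Y\cap[0,x])$, $Z^+(x)=Z(Y\cap[x,L])$ and $f(x)=\min\{x_+,L-1\}$. We claim that, in probability and uniformly in $x$,
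$$\epsilon\log Z^-(x)\to f(x),\qquad\epsilon\log Z^+(x)\to f(L-x).\tag{6}$$
The lower bound for $Z^+$ follows from (5) and from (1), applied to the cells to the right of $x$. The lower bound for $Z^-$ follows by reflection. By (4) and (5), $\epsilon\log Z\to L-1$. The upper bounds then follow from $Z^\pm\le Z$ and $Z^-(x)Z^+(x+1)\le Z$. Monotonicity in $x$ gives uniformity.

*Proof of Theorem 3.1.* Given $Y$, a particle at $x$ is served with probability $\pi(x)=Z^-(x-1)Z^+(x+1)/Z$. By (6), uniformly in $x$ and in probability,
$$-\epsilon\log\pi(x)\to L-1-(x-1)_+-(L-x-1)_+=\phi(x).\tag{7}$$
Since $\sum_{x\in Y}\pi(x)\le L+1$, this gives the upper bound on $Y(I)$.

For the lower bound, let $0\le x<y\le L-1$. Classifying admissible sets by their rightmost point gives
$$Z^-(y)-Z^-(x)=\sum_{s\in Y\cap(x,y]}Z^-(s-1)\le Y((x,y])\,Z^-(y-1).$$
By (6), $\epsilon\log Y((x,y])\ge\phi(y)-o(1)$ in probability. Reflection covers the intervals in $[1,L]$. Together these cases give the lower bound for every $I$.

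Now fix $\gamma>0$. Lemma 4.4 with $T=\lceil e^{(\sup_I\phi+\gamma)/\epsilon}\rceil$ gives $\mathbb P(\xi\in I,W\ge T)\to0$. Conversely, on average at most $\lambda|I|T$ particles in $I$ have age at most $T$. By (7) and $|R|\le L+1$,
$$\lambda L\,\mathbb P(\xi\in I,W\le T)\le o(1)+\lambda|I|\,T\,e^{-(\inf_I\phi-\gamma)/\epsilon}.$$
This tends to zero for $T=\lfloor e^{(\inf_I\phi-2\gamma)/\epsilon}\rfloor$. Covering $H$ by finitely many short intervals completes the proof. ∎

### 4.3 The circle

Almost surely $|R|\le\mu$. For large $K$, a uniformly chosen guaranteed set of $\mu$ cells verifies the condition of Fact A.1.

Write $n=|Y|$ and $d=\mathbb E[\mu-|R|\mid Y]$, and let $\Delta$ denote a one-slot increment. Then
$$\mathbb Ed=\mu\epsilon,\qquad\mathbb E[\Delta n\mid Y]=d-\mu\epsilon,\qquad\mathbb E[(\Delta n)^2\mid Y]=\mu+O(d+\epsilon).\tag{8}$$
A sample of $j\le\mu$ uniform points is admissible with probability $j!\,c_j$, where $c_j=(1-j/L)^{j-1}/j!$. Put $\beta=c_{\mu-1}/c_\mu$, so that $\alpha=1+2\beta/\mu$. Define
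$$D=\log\frac{K^n\prod_kX_k!}{n!},\qquad V=D-\eta n.$$
By the standard multinomial bounds, $D/n$ exceeds the relative entropy of $(X_k/n)$ with respect to the uniform law by between $0$ and $K\log(n+1)/n$. The next lemma is proved in Appendix B.

**Lemma 4.5.** *For every $\eta>0$ there are arbitrarily large $K$ with the following property. For some $c,n_1>0$ and all small $\epsilon$, we have $\mathbb E[\Delta V\mid Y]\le-c$ whenever $V\ge0$ and $n\ge n_1$.*

*Proof of Theorem 3.2.* Fix a small $\eta$ and such a large $K$. Constants $C$ may depend on both, but not on $\epsilon$.

If $V\le\eta n$, Pinsker's inequality puts $(X_k/n)$ within $\sqrt\eta$ of the uniform law in total variation. There are then $n^j(c_j+O(\sqrt\eta+1/K+1/n))$ admissible subsets of size $j$. For large $n$ it follows that
$$|nd-\beta|\le C_L(\sqrt\eta+1/K+1/n),\tag{9}$$
where $C_L$ depends only on $L$. If $V>\eta n$, then $n<V/\eta$. In all cases, therefore, $nd\le C(1+V_+)$.

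For $j\le3$ we have $\mathbb E[|\Delta V|^j\mid Y]\le C\log^j(2+n)$. Lemma 4.5 thus gives
$$\mathbb E[\Delta V_+^2\mid Y]\le-cV_++C\log^2(2+n),\qquad\mathbb E[\Delta V_+^3\mid Y]\le-cV_+^2+C\log^4(2+n).$$
By (8), for a large constant $C'$ the drift of $n^2+C'V_+^2$ is at most
$$-2\mu\epsilon n+C\log^2(2+n)\le-\mu\epsilon n+C/\epsilon.$$
Fact A.2 yields first $\mathbb En=O(\epsilon^{-2})$, and then $\mathbb EV_+^2=O(\log^4(1/\epsilon))$.

The empty set is served with probability $1/Z$, so $d\ge\mu(1+n)^{-\mu}$. By (8), $\mathbb P(n\le n_0)\le\epsilon(1+n_0)^\mu$. Take $n_0=\epsilon^{-1/(2\mu+2)}$. Then the event $\{n\le n_0\}$ contributes $O(\sqrt\epsilon)$ to $\mathbb E|nd-\beta|$. The event $\{n>n_0,\,V>\eta n\}$ contributes at most $C\,\mathbb EV_+^2/n_0\to0$. Both events also have vanishing probability.

Since $\eta$ and $1/K$ can be arbitrarily small, we obtain the claimed spatial uniformity and, by (9),
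$$\mathbb E|nd-\beta|\to0.$$
Next, $\mathbb E\Delta(n^2)=0$ and (8) give $\epsilon\,\mathbb En\to\alpha/2$. This proves tightness of $\epsilon n$ and, by Little's law, the claim about $\mathbb EW$.

Finally, fix $s>0$ and let $\varphi(x)=(1+sx)e^{-sx}$. Taylor expansion of $\mathbb E\Delta\varphi(\epsilon n)=0$, using (8), gives
$$\mathbb E\Big[e^{-s\epsilon n}\Big(nd+\frac\mu2-\mu\Big(1+\frac s2\Big)\epsilon n\Big)\Big]=O(\epsilon).$$
The Laplace transform $F$ of any limit point of $\epsilon n$ thus satisfies $\alpha F+(2+s)F'=0$. Hence $F(s)=(1+s/2)^{-\alpha}$. ∎

### 4.4 The plane

Put $\ell=\log(1/\epsilon)$, $m=\lceil\ell^2\rceil$, $N=\lambda_*L^2$ and $\kappa=\epsilon^3$, and take $\delta\sim\epsilon/m$. The geometric input is the following lemma, proved in Appendix B. Parts (a) and (b) are a version of the free-volume calculation [6]. We claim no novelty for them and prove them to keep the argument self-contained.

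**Lemma 4.6.** *There is a number $\omega=\omega(\epsilon)=O(\ell)$ such that:*

*(a) For every fixed $t>0$ there is an integer $n_t$, with $N(1-t\epsilon-o(\epsilon))\le n_t\le N$, for which at least $\exp(N(\omega+2\log t-o(1)))$ sets of $n_t$ cells are guaranteed.*

*(b) $\mathsf H(\sigma)\le N(\omega+o(1))$.*

*(c) $\Upsilon=O(N\epsilon^{1/6})$.*

*Proof of Theorem 3.3.* Let $\mathcal G$ be the family of all guaranteed sets of $n_t$ cells. By translation invariance, a uniform member of $\mathcal G$ contains each cell with probability $n_t/K$. With $t=1/2$, part (a) and Fact A.1 give stability.

The number $\theta=\mathbb E\log(1+X_k)$ is finite and does not depend on $k$. The inequality of arithmetic and geometric means gives
$$\log\tilde Z\ge\log|\mathcal G|+\frac{n_t}K\sum_k\log\tilde X_k.$$
We have $K\kappa=o(N)$ and $\Upsilon\log(1/\kappa)=o(N)$. Lemmas 4.2 and 4.6 therefore yield
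$$\omega+2\log t+(1-t\epsilon-o(\epsilon))\theta-o(1)\le\frac{\mathbb E\log Z}N\le\omega+(1-\epsilon)\theta+o(1).$$
Thus $(t-1+o(1))\epsilon\theta\ge2\log t-o(1)$. Letting $t$ approach $1$ from either side, we obtain
$$\epsilon\theta\to2,\qquad\epsilon\,\mathbb E\log Z/N\to2.$$

Apply Lemma 4.4 to a cell. It gives $\mathbb P(W\ge T)\le\mathbb E\min\{1,X_k/(aT)\}+(aT)^{-1/2}$. Sum over powers of two $T\ge1/a$, and bound the probabilities for smaller $T$ by one. The result is $\mathbb E\log W\le\theta+O(\ell)$.

For the converse, let $W_x$ be the age of $x$ and fix $p>1$. Given $Y$ and the ages, $R$ is uniform. By Jensen's inequality, the conditional mean of $\log\prod_{x\in R}W_x^{-p}$ is at most
$$\log\Big(Z^{-1}\prod_{x\in Y}(1+W_x^{-p})\Big)\le-\log Z+\sum_{x\in Y}W_x^{-p}.$$
On average at most $\lambda L^2$ particles have any given age. Hence
$$\mathbb E\log Z\le\lambda L^2\Big(p\,\mathbb E\log W+\sum_{j\ge1}j^{-p}\Big).$$
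So $\liminf\epsilon\,\mathbb E\log W\ge2/p$, and we let $p\downarrow1$. The bound on $\mathbb EW$ follows from Jensen's inequality. ∎

## 5 Concluding remarks

For uniform Poisson arrivals, the same maximally stable rule has linear delay on a fixed circle and exponential delay on a segment or a large torus. Sampling the schedule exactly does not prevent this. A distributed implementation of the rule would therefore need to change its weights to obtain polynomial delay in these settings.

Several questions remain. We have not determined the subexponential factor on the segment, nor shown that $\epsilon\log W$ concentrates in the plane. For a smooth non-uniform arrival density on a line with a single nondegenerate bottleneck, Percus's formula suggests a backlog of $\exp(\Theta(\epsilon^{-1/2}))$. Our estimates do not prove this, because a fixed part of the space is then expected to remain sparse.

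## Appendix A Preliminary results

**Fact A.1** ([1], Theorems 3.1 and 4.5, Remark 3). Suppose that some random guaranteed set contains each cell with probability greater than $a$. Then the system is positive Harris recurrent, and $\mathbb E\log(1+|Y|)<\infty$.

**Fact A.2** ([10], Theorem 14.3.7). If $\Phi,f,g$ are finite and nonnegative and $\mathbb E[\Delta\Phi\mid Y]\le g(Y)-f(Y)$, then $\mathbb Ef(Y)\le\mathbb Eg(Y)$ in stationarity.

**Fact A.3** (Brunn–Minkowski inequality). The Minkowski average of finitely many nonempty compact subsets of a Euclidean space has volume at least the smallest of their volumes.

## Appendix B Proof details

### B.1 Proof of Lemma 4.5

Let $\mathcal G$ be the family of guaranteed sets of $\mu$ cells. Put $y_k=K(X_k+2)/(n+2K)$, so that $y$ has average one. For a set $J$ of cells, define
$$\mathcal J(J)=\log\operatorname{avg}_Jy-\operatorname{avg}_J\log y=\min_{s>0}\operatorname{avg}_J\psi(y/s).$$
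Write $\mathcal J$ for its value on the whole circle.

*A strict inequality of means.* We first show, with $c_0>0$ depending only on $L$, that
$$\log\operatorname{avg}_{S\in\mathcal G}\prod_{k\in S}y_k\ge-\mu\mathcal J+c_0\min\{\mathcal J,\mathcal J^2\}.\tag{10}$$
Choose a uniform member of $\mathcal G$ in random order. Given its last $\mu-1$ cells, the first is uniform on some set $J$. Averaging over that cell and applying Jensen's inequality bounds the left side of (10) below by $-\mu\mathcal J+\mathbb E\mathcal J(J)$.

Divide the circle into $q$ equal arcs, take $K$ to be a large multiple of $q$, and let $J_i$ be the union of arcs $i$ and $i+1$. Since $\mu<L$, we can fix $q$ so that each $J_i$ lies in $J$ with probability bounded below. Indeed, it suffices for the other cells to lie near the remaining vertices of a regular $\mu$-gon that has a vertex at the center of $J_i$. On this event, $\mathcal J(J)\ge(2/q)\mathcal J(J_i)$. So $\mathbb E\mathcal J(J)$ is at least a constant times $g=\max_i\mathcal J(J_i)$.

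Let $s_i=\operatorname{avg}_{J_i}y$. Since $|\log t|\le C(\psi(t)+\sqrt{\psi(t)})$, the average of $|\log(y/s_i)|$ on $J_i$ is $O(g+\sqrt g)$. Consecutive sets $J_i$ overlap by half, and the $s_i$ have average one. Hence $|\log s_i|=O(g+\sqrt g)$ for every $i$. It follows that $\mathcal J=O(g+\sqrt g)$, which proves (10).

*The drift.* Below, $o(1)$ refers to $n\to\infty$ with $K$ fixed, and the constants in $O(1/K)$ depend only on $L$.

Service changes $D$ by at most $\sum_{k\in\sigma}\log(n/(KX_k))$. Also $\mathbb P(\sigma=S\mid Y)\le\prod_{k\in S}X_k/Z$, and only $|\mathcal G|(1+O(1/K))$ sets of $\mu$ cells can hold an admissible set. By Jensen's inequality, the mean change due to service is at most
$$\log\big(|\mathcal G|(n/K)^\mu/Z\big)+O(1/K)+o(1).$$
As in Lemma 4.1, and using $a\le1$, the mean change due to arrivals is at most
$$a\sum_k\log\frac{K(X_k+2)}{n-\mu}=-(1-\epsilon)\mu\mathcal J+o(1).$$
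Let $Z'=\sum_{S\in\mathcal G}\prod_{k\in S}(X_k+2)$. Then (10) and (8) give
$$\mathbb E[\Delta V\mid Y]\le-c_0\min\{\mathcal J,\mathcal J^2\}+\epsilon\mu(\mathcal J+\eta)+\log(Z'/Z)+O(1/K)+o(1).\tag{11}$$

We have $Z'\le Z+C_Kn^{\mu-1}$, and $Z'\le3^KZ$ by (1). If $\mathcal J\le\log n/(2\mu)$, then (10) gives $Z'\ge c_Kn^{\mu-1/2}$, so $\log(Z'/Z)\le o(1)$. Otherwise $\log(Z'/Z)\le K\log3=o(\mathcal J)$.

Finally, $V\ge0$ implies $\operatorname{avg}(y\log y)\ge\eta/2$ for large $n$. Since $y\log y\le(1+\log K)(y-1)_+$, Pinsker's inequality gives
$$\mathcal J\ge\frac{\eta^2}{2(1+\log K)^2}.$$
For large $K$, the first term in (11) therefore dominates $O(1/K)$. For small $\epsilon$ and large $n$, it dominates the other terms as well. ∎

### B.2 Proof of Lemma 4.6

Let $\mathbb L$ be the triangular lattice generated by unit vectors $e_1,e_2$ at angle $60^\circ$, and put $e_3=e_2-e_1$. A *bond* is a pair $(x,x+e_j)$. For a displacement field $u$, its linearized extension is
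$$\gamma(u)=\langle u(x+e_j)-u(x),e_j\rangle.$$
Let $B=\{ie_1+je_2:0\le i,j<m\}$. Let $\mathcal P$ be the set of $u:B\to\mathbb R^2$ such that
$$\gamma(u)\ge0\text{ on every bond of }B,\qquad\sum\gamma(u)\le3m^2,\qquad\max|u|\le\epsilon^{-1/2}.$$
Define $\omega=m^{-2}\log\operatorname{vol}\mathcal P+2\log(\epsilon/(2\delta))$. Since $\mathcal P$ contains every $u$ with $|u(x)-x/2|\le1/4$, we have $\omega=O(\ell)$.

*Part (a).* The block $B$ has $O(m)$ boundary sites. By the pigeonhole principle, there is a compact $\mathcal P'\subset\mathcal P$ whose members differ by $O(1)$ at each boundary site and for which
$$\log\operatorname{vol}\mathcal P'\ge\log\operatorname{vol}\mathcal P-O(m\ell).$$
Fix $u^0\in\mathcal P'$. Let $m^2\bar\gamma_j$ be the sum of $\gamma(u^0)$ over the bonds of $B$ in direction $e_j$. Let $S$ be the symmetric matrix with $\langle Se_j,e_j\rangle=\bar\gamma_j$. Then $\|S\|=O(1)$ and $\operatorname{tr}S=\frac23\sum_j\bar\gamma_j\le2$.

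There are $m^2$ tilings of $\mathbb L$ by translates $B+s+m\mathbb L$, with $s\in B$. Let $\mathcal Q_s$ be the set of fields that, on each tile of tiling $s$, are a copy of $u(x)-Sx$ for some $u\in\mathcal P'$. We claim that every average $v=m^{-2}\sum_sv_s$, with $v_s\in\mathcal Q_s$, satisfies
$$\gamma(v)\ge-\bar\gamma_j-O(1/m)\quad\text{on every bond in direction }e_j.\tag{12}$$

As $s$ varies, the bond takes each position relative to the tiling once. At positions inside a tile, $\gamma(v_s)\ge-\bar\gamma_j$. At the other $O(m)$ positions, $\gamma(v_s)=\gamma(v^0)+O(1)$, where $v^0$ is the periodic extension of $u^0(x)-Sx$. By periodicity, $\gamma(v^0)$ sums to zero over all positions. By the choice of $S$, it sums to $O(m)$ over the inside positions. It therefore sums to $O(m)$ over the others, which proves (12).

Put $h=t\epsilon/2$, $A=I+h(S+m^{-1/2}I)$ and $\Lambda=\{x\in\mathbb L:Ax\in[0,L-2]^2\}$. Then
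$$n_t:=|\Lambda|=N/\det A+O(L)\ge N(1-t\epsilon-o(\epsilon)).$$
Consider the points $Ax+hv(x)$, $x\in\Lambda$. By (12), lattice neighbors are at distance at least $1+h(m^{-1/2}-O(1/m))\ge1+3\delta$. Since $h|v|=O(\sqrt\epsilon)$, all other pairs are at distance at least $\sqrt3-o(1)$. Their cells thus form a guaranteed set, which also determines the cell of each $x$. The bound $n_t\le N$ follows from (13) below.

Restrict the sets $\mathcal Q_s$ to $\Lambda$. Each of the $O(L/m)$ incomplete tiles changes the logarithm of the volume by $O(m^2\ell)$. By Fact A.3, the restricted averages $v$ therefore fill a set of log-volume at least
$$n_tm^{-2}\log\operatorname{vol}\mathcal P-O(N\ell/m+Lm\ell).$$
Each set of cells accounts for volume at most $(\delta/h)^{2n_t}$. Since $n_t=N(1+O(\epsilon))$, part (a) follows.

*Dense sets are locally crystalline.* We start from the Delaunay proof of Thue's theorem [11]. Let $r$ be admissible, write $|r|=N(1-\chi)$, and extend $r$ to a maximal admissible set $r'$. Its Delaunay triangulation has $2|r'|$ triangles, each of circumradius less than one. The largest angle of each triangle $T$ thus lies in $[60^\circ,120^\circ)$. Its area is $\frac{\sqrt3}4(1+\chi_T)$ with $\chi_T\ge0$, and summing areas gives
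$$|r'\setminus r|+\tfrac12\sum_T\chi_T=N\chi.\tag{13}$$
For $r=R$, Lemma 4.1 gives $\mathbb E\chi=\epsilon$.

Partition the torus into squares $Q$ of side $M\in[m^2,2m^2]$. Call $Q$ *bad* if some triangle meeting its concentric enlargement $3Q$ has $\chi_T>\epsilon^{2/3}$ or a vertex outside $r$. By (13), there are $O(N\chi\epsilon^{-2/3})$ bad squares.

Let $Q$ be good. A triangle meeting $3Q$ has two sides $1+O(\epsilon^{2/3})$, and its largest angle is within $O(\epsilon^{2/3})$ of $60^\circ$ or $120^\circ$. The second case is impossible for triangles meeting $2Q$. The neighbor across the long side would be of the same type, and the two opposite angles would sum to more than $180^\circ$, contradicting the Delaunay property.

So six nearly equilateral triangles meet at each vertex in $2Q$. There is therefore a piecewise affine map on $2Q$ that takes these triangles to those of $\mathbb L$. Its derivative changes by $O(\epsilon^{2/3})$ between adjacent triangles, so the map is injective and within $O(M^2\epsilon^{2/3})$ of an isometry. Consequently, near $Q$ the points of $r$ are exactly
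$$\iota(x+u(x)),\qquad x\in\mathbb L,\quad|u(x)|\le\epsilon^{3/5}.\tag{14}$$
The isometry $\iota$ can be taken from a fixed list of $\epsilon^{-O(1)}$ possibilities for $Q$.

*Part (c).* Let $\Gamma(r)$ consist of the points within $2\epsilon^{3/5}$ of the midpoint of two points of $r$ at distance at most $3$. By (14), every $x\in r$ in a good square belongs to $\Gamma(r\setminus\{x\})$. A point that can be added to $r$ is within distance one of $r'\setminus r$, so $\nu(r)=O(N\chi\epsilon^{6/5}/\delta^2)$. Lemma 4.3 gives
$$\Upsilon=O\big(Nm^2\epsilon^{1/5}+NM^2\epsilon^{1/3}\big)=O(N\epsilon^{1/6}).$$

*Part (b).* We count the possible cell sets of $r$ for a given $\chi\le\epsilon^{3/4}$. For each good square, tile $\mathbb L$ by copies of $B$, and keep the blocks whose images under $\iota$ lie in $Q$ at distance at least $2$ from its boundary. The kept blocks contain all but $O(N/m)$ points of $r$.

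On their bonds, $|u|\le\epsilon^{3/5}$ gives
$$-O(\epsilon^{6/5})\le\gamma(u)\le\text{length}-1.$$
A nearly equilateral triangle with sides $1+s_i$ has $\chi_T=(\frac23+o(1))(s_1+s_2+s_3)$, and each bond lies in two triangles. By (13), the total excess length of these bonds is at most $(\frac32+o(1))N\chi$.

For block $i$, let $t_i$ be the least positive multiple of $\delta$ with $\sum\gamma(u)\le3m^2t_i$. The average of the $t_i$ is then at most $(\frac12+o(1))\chi+\delta$. The good squares, their isometries, the $t_i$ and the cells of the leftover points can be specified in $\exp(O(N\ell/m))=e^{o(N)}$ ways.

Fix these data. Suppose that $u'$ places each point of block $i$ in the same cell as $u$ does. Then $|u'-u|\le\sqrt2\,\delta$. With $x$ measured from the corner of the block, it follows that
$$u'(x)+3\delta x\in(t_i+6\delta)\mathcal P.$$
Different cell assignments correspond to disjoint sets of $u'$, each of volume $\delta^{2m^2}$. So block $i$ has at most $\exp\big(m^2(\omega+2\log(2(t_i+6\delta)/\epsilon))\big)$ assignments. By concavity of the logarithm, the logarithm of the total number of cell sets is at most
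$$N\Big(\omega+2\log\frac{\chi+14\delta}\epsilon+o(1)\Big).$$

For $\chi>\epsilon^{3/4}$, the same bound holds after adding $O(N\ell)$, because only $e^{O(N\ell)}$ sets have at most $N$ cells. For $r=R$ this case has probability at most $\epsilon^{1/4}$. Now use $\mathsf H(\sigma)\le\log(N+1)+\mathsf H(\sigma\mid|R|)$ and Jensen's inequality. Since $\mathbb E\chi=\epsilon$ and $\delta=o(\epsilon)$, part (b) follows. ∎
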